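# Scale Invariant Monte Carlo at the Least-Squares Rate with a Pooled Curvature Step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madhavan and Makwana combined feature-scaled Monte Carlo evaluation with heavy-ball momentum and a curvature-based step, and stated that the iterates converge almost surely to the scale invariant solution. We show that this can fail for every fixed batch size of at least two, and that it holds when the batches grow. We then pool the curvature over epochs and obtain a stronger theorem that needs no growth of the batches. With base step $1/k$, the last iterate converges at the rate of the exact weighted least-squares fit to all the data seen so far. This holds on every data sequence whose empirical feature matrix has a positive definite limit. It requires no independence, no mixing rate and no knowledge of the spectrum, and the method stores only a few vectors. No predetermined step sequence that decreases to zero has this property, even with iterate averaging.

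## 1 INTRODUCTION

Monte Carlo evaluation with linear function approximation fits the value $V_s$ of a state $s$ by $\phi_s^\top w$, where $\phi_s\in\mathbb R^n$ is a feature vector. Ordinary least squares favours states whose feature vectors are long. Madhavan and Makwana (2021) therefore use the scale invariant target

$$w^*=\arg\min_w\sum_s\pi_s\frac{(\phi_s^\top w-V_s)^2}{\|\phi_s\|^2},$$

where $\pi$ is the stationary distribution. A batch of $\tau_k$ sampled states with returns $\widetilde V_i$ defines their Total Projections map

$$TP_k(w)=\frac1{\tau_k}\sum_{i=1}^{\tau_k}\frac{\phi_i^\top w-\widetilde V_i}{\|\phi_i\|^2}\,\phi_i .$$

Put $\Delta TP_k(w)=TP_k(w-TP_k(w))-TP_k(w)$. Their Theorem 1 states that

$$w_{k+1}=w_k-\eta_k\frac{\|TP_k(w_k)\|}{\|\Delta TP_k(w_k)\|}TP_k(w_k)+\beta(w_k-w_{k-1})\tag{1}$$

converges to $w^*$ almost surely for $\beta\in(0,1)$ and $\eta_k=k^{-p}$ with $p\in(1/2,1]$. The theorem gives no rate. Their simulations suggest that the curvature ratio in (1) weakens the effect of ill-conditioning.

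**Illustrative example for issues with the same-batch step.** Take three equally likely states with features $(1,0),(0,1),(1,1)$ and exactly observed values $1,1,-2$. Then $w^*=0$. At $w=0$, the batches of two distinct states give the following values.

| Batch | $TP(0)$ | Curvature ratio |
|---|---|---|
| $\{1,2\}$ | $(-\frac12,-\frac12)$ | $2$ |
| $\{1,3\}$ | $(0,\frac12)$ | $2\sqrt2$ |
| $\{2,3\}$ | $(\frac12,0)$ | $2\sqrt2$ |

The three vectors sum to zero, but after multiplication by their ratios they sum to $(\sqrt2-1)(1,1)$. Batches with a repeated state have ratio one and cancel. Thus the mean update does not vanish at $w^*$, and convergence to $w^*$ has probability zero (Appendix C). The original proof averages $TP_k$ separately from the ratio, although both depend on the same batch.

We determine when (1) does converge to $w^*$. We also show that a pooled version of its step removes both the bias and the eigenvalue condition that usually accompanies steps of order $1/k$.

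### 1.1 Additional Related Work

A predetermined step $\alpha/k$ can be arbitrarily slow unless $\alpha$ is tuned to the smallest eigenvalue (Nemirovski et al., 2009). The same holds for cyclic sampling, where an incremental Newton method avoids the tuning (Gürbüzbalaban et al., 2019). Classical remedies estimate a matrix gain (Wei, 1987) or average the iterates (Polyak and Juditsky, 1992). For independent data, averaging attains the optimal asymptotic covariance. For the last heavy-ball iterate, Liu and Yuan (2022) obtain almost sure distance rates $o(k^{-1/2+\epsilon})$ under martingale noise.

The closest results hold along individual data sequences. They go back to Kushner and Clark (1978), whose noise condition we use, and include Kouritzin (1996), Chong et al. (1999) and Tadić (2004). Kouritzin and Sadeghi (2015) obtain rates without an eigenvalue condition by using steps $k^{-p}$ with $p<1$. Their bound is a factor $k^{1-p}$ above the least-squares rate, and it requires a rate of convergence for the empirical feature matrix. For normalized features, Theorem 2 below removes both losses.

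The bias of same-sample steps is known for the Polyak step (Orvieto et al., 2022). Aujol et al. (2025) measure curvature on the previous sample and obtain mean squared error $O(k^{-1/2-\delta})$ for $\delta<1/2$. Zhang et al. (2026) prove exact convergence of the heavy ball with diminishing Polyak and Armijo steps, assuming summable momentum parameters.

On a fixed quadratic, the ratio in (1) is the step of Dai and Yang (2006). Delayed curvature steps originate with Barzilai and Borwein (1988). Tan et al. (2016) and Byrd et al. (2016) estimate curvature from quantities averaged over many stochastic iterations. We borrow both the delay and the averaging.

### 1.2 Our Contributions

1. We bound the error of the pooled rule above and below by the accumulated noise, for all vanishing, non-summable base steps. The rate at which past errors are forgotten does not depend on the features (Theorem 1).
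2. For $\eta_k=1/k$ and any $\beta\in(0,1)$, the last iterate inherits every rate of the least-squares fit down to $1/k$ (Theorem 2).
3. For independent batches of nondecreasing size at least two, the original rule (1) converges to $w^*$ on all problems if and only if the sizes tend to infinity (Theorem 4).
4. Every predetermined step sequence that decreases to zero loses either the rate or convergence itself on some data covered by Theorem 2 (Theorem 5).

#### 1.2.1 The Update Rule

Let $t_k=\sum_{1\le i<k}\eta_i$. Epoch $j\ge0$ is the set $I_j=\{k\ge1:j\le t_k<j+1\}$, and its weight is $T_j=\sum_{k\in I_j}\eta_k$. We hold the curvature ratio fixed during each epoch:

$$w_{k+1}=w_k-\eta_k\vartheta_j\,TP_k(w_k)+\beta(w_k-w_{k-1}),\qquad k\in I_j.\tag{2}$$

The ratio is formed from pooled versions of $TP_k$ and $\Delta TP_k$:

$$v_j=\sum_{k\in I_j}\eta_kTP_k(w_k),\qquad h_j=\frac1{T_j}\sum_{k\in I_j}\eta_k\big[TP_k(w_k-v_{j-1})-TP_k(w_k)\big],\qquad \vartheta_{j+1}=\frac{\|v_{j-1}\|}{\|h_j\|}.\tag{3}$$

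We set $v_{-1}=0$ and $\vartheta_0=1$, and we take $\vartheta_{j+1}=1$ if $h_j=0$. The points $w_0,w_1$ are arbitrary.

#### 1.2.2 The RL Context

As in the original convergence analysis, the policy is fixed. It induces a finite ergodic chain with transition matrix $\mathcal P$, rewards $R_{ss'}$ and discount $\gamma<1$. Theorems 1 and 2 need no sampling model. We apply them to the following two.

* **Independent batches.** The pairs $(s,\widetilde V)$ are i.i.d., with $s\sim\pi$, bounded $\widetilde V$, and $\mathbb E[\widetilde V\mid s]=V_s$. Batch sizes are chosen independently of the pairs.
* **One trajectory.** Batch $k$ is the $k$th state of a single trajectory, with its return truncated after $\lceil\log^2(k+1)\rceil$ rewards.

## 2 NOTATION AND PRELIMINARIES

The feature vectors are nonzero and span $\mathbb R^n$. Norms are Euclidean or operator norms. Put

$$A=\sum_s\pi_s\frac{\phi_s\phi_s^\top}{\|\phi_s\|^2},\qquad \kappa=\frac1{\lambda_{\min}(A)},\qquad c=\frac1{1-\beta},$$

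where $\beta\in[0,1)$. Then $\kappa^{-1}I\preceq A\preceq I$. Write $TP_k(w)=A_kw-b_k$, so that $0\preceq A_k\preceq I$, and define

$$d_k=w_k-w^*,\qquad \xi_k=TP_k(w^*),\qquad S_k=\sum_{i=1}^k\xi_i .$$

Thus $TP_k(w_k)=A_kd_k+\xi_k$. The least-squares fit $\widehat w_k$ to the first $k$ batches solves $\sum_{i\le k}TP_i(w)=0$. When it is unique,

$$\widehat w_k-w^*=-\Big(\sum_{i\le k}A_i\Big)^{-1}S_k.\tag{4}$$

Throughout, $\eta_k\in(0,1]$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Hence each epoch is a nonempty interval $I_j=\{k_j,\dots,k_{j+1}-1\}$, with $T_j\le2$, $T_j\to1$ and $|I_j|\to\infty$. Define

$$\mu_j=\max_{k\in I_j}\Big\|\sum_{i=k_j}^k\eta_i(A_i-A)\Big\|,\qquad \nu_j=\max_{k\in I_j}\Big\|\sum_{i=k_j}^k\eta_i\xi_i\Big\|,\qquad E_j=\max_{k_j\le k\le k_{j+1}}\|d_k\|.$$

For $x\ne0$, let $\|x\|_A=(x^\top Ax)^{1/2}$ and

$$\rho(x)=\frac{\|x\|}{\|Ax\|},\qquad L(x)=\sqrt{\|x\|\,\|x\|_A},$$

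with $L(0)=0$. Then $1\le\rho(x)\le\kappa$ and $\kappa^{-1/4}\|x\|\le L(x)\le\|x\|$.

The letter $C$ denotes constants that depend only on $\beta$ and on the exponent $a$ below. The letter $K$ denotes finite constants that may also depend on the problem, the steps, the data and the initial points.

## 3 MAIN ALGORITHM AND ITS ANALYSIS

Algorithm 1 implements (2) and (3). Like (1), it evaluates $TP_k$ twice per iteration and stores $O(n)$ numbers.

**Algorithm 1: Total Projections with pooled curvature step**

1. Set $\vartheta\gets1$ and $v^{\rm old}\gets0$.
2. For $j=0,1,\dots$:
   1. Set $v\gets0$ and $h\gets0$.
   2. For each $k\in I_j$, draw batch $k$ and set
      * $g\gets TP_k(w_k)$ and $v\gets v+\eta_kg$,
      * $h\gets h+\eta_k[TP_k(w_k-v^{\rm old})-g]$,
      * $w_{k+1}\gets w_k-\eta_k\vartheta g+\beta(w_k-w_{k-1})$.
   3. Set $\vartheta\gets T_j\|v^{\rm old}\|/\|h\|$, or $\vartheta\gets1$ if $h=0$. Then set $v^{\rm old}\gets v$.

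### 3.1 Analysis of Convergence

**Theorem 1.** Let $0<a<1/(1-\beta)$. On every data sequence with $\mu_j\to0$, Algorithm 1 satisfies, for all $j\ge1$,

$$E_j\le Ke^{-aj}+C\kappa^{3a+7}\max_{i\le j}e^{-a(j-i)}\nu_i,\tag{5}$$

$$\nu_j\le6\max(E_{j-1},E_j).\tag{6}$$

In particular, $w_k\to w^*$ if and only if $\nu_j\to0$.

Any positive momentum allows the choice $a=1$, which leads to the next result.

**Theorem 2.** Let $\eta_k=1/k$ and $\beta\in(0,1)$. On every data sequence with $k^{-1}\sum_{i\le k}A_i\to A$, Algorithm 1 satisfies

$$\|w_k-w^*\|\le\frac{K+C\kappa^{10}\max_{i<k}\|S_i\|}{k}.\tag{7}$$

Moreover:

1. $w_k\to w^*$ if and only if $\widehat w_k\to w^*$.
2. If $r_k>0$ and $kr_k$ is nondecreasing, then $\|\widehat w_k-w^*\|=O(r_k)$ implies $\|w_k-w^*\|=O(r_k)$.
3. The converse of part 2 holds if $r_k$ is nonincreasing and $k^qr_k$ is nondecreasing for some $q\in[0,1)$.

For example, the iterates converge almost surely on all integrable stationary ergodic data with $\mathbb EA_k=A$ and $\mathbb E\xi_k=0$. If such batches are i.i.d. and the returns have a finite moment of order $q\in(1,2)$, the Marcinkiewicz–Zygmund law and (7) give error $o(k^{1/q-1})$. If $\pi$ is uniform and exact values are swept cyclically, then $S_k$ is bounded and the error is $O(1/k)$. The algorithm is the same in all three cases.

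**Corollary 3.** Let $\eta_k=k^{-p}$ with $p\in(0,1]$, and let $\beta\in[0,1)$. Under either model of Section 1.2.2, almost surely,

$$\|w_k-w^*\|=\begin{cases}O\big(\sqrt{k^{-p}\log k}\big),&p<1,\\ O\big(\sqrt{k^{-1}\log\log k}\big),&p=1.\end{cases}$$

For independent batches of constant size with $\mathbb P(\xi_1\ne0)>0$, the error divided by the stated rate has positive limit superior almost surely.

We prove Theorem 1 here and derive the other two results in Appendix B. We first study a flow without momentum.

**Proposition 3.1.** We have $\vartheta_j\ge1$ for all $j$. Suppose $\mu_j\to0$ and fix $\theta\in(0,1)$. For all large $j$, we have $\vartheta_j\le2\kappa$, and $\vartheta_{j+2}\ge(1-\theta)\rho(v_j)$ whenever $v_j\ne0$.

*Proof.* Let $\bar A_j=T_j^{-1}\sum_{k\in I_j}\eta_kA_k$. Then $h_j=-\bar A_jv_{j-1}$ and $\|\bar A_j\|\le1$, which gives the first claim. The others follow from $\|(\bar A_j-A)v\|\le(\kappa\mu_j/T_j)\|Av\|$. ∎

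The next proposition explains why the spectrum drops out of the exponent. Its first part says that $L$ decays at least as fast as $e^{-t}$ along the curvature flow $\dot x=-\rho(x)Ax$.

**Proposition 3.2.** Let $x\ne0$.

1. $\langle\nabla\log L(x),Ax\rangle\ge1/\rho(x)$.
2. If $\psi$ is positive and nonincreasing, then $\rho(\psi(A)x)\ge\rho(x)$.
3. If $x'=e^{-sA}x$ with $s\ge0$, then $\log L(x')\le\log L(x)-s/\rho(x')$.
4. If $\|x'-x\|\le\theta\|x\|/\kappa$ with $\theta\in(0,1)$, then $L(x')\ge(1-\theta)L(x)$ and $\frac{1-\theta}{1+\theta}\le\frac{\rho(x')}{\rho(x)}\le\frac{1+\theta}{1-\theta}$.

*Proof.* By the inequality of arithmetic and geometric means,

$$\langle\nabla\log L(x),Ax\rangle=\frac12\Big(\frac{x^\top Ax}{\|x\|^2}+\frac{\|Ax\|^2}{x^\top Ax}\Big)\ge\frac{\|Ax\|}{\|x\|}.$$

For part 2, work in an orthonormal eigenbasis of $A$. Let $\Lambda$ equal the $i$th eigenvalue with probability $x_i^2/\|x\|^2$. Chebyshev's association inequality gives $\mathbb E[\Lambda^2\psi(\Lambda)^2]\le\mathbb E[\Lambda^2]\,\mathbb E[\psi(\Lambda)^2]$, which is the claim.

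By part 2, $\rho(e^{-uA}x)\le\rho(x')$ for $0\le u\le s$. Integrating part 1 along this path proves part 3.

For part 4, each of the norms $\|x\|$, $\|x\|_A$ and $\|Ax\|$ lies between $\|x\|/\kappa$ and $\|x\|$. Each therefore changes by a factor in $[1-\theta,1+\theta]$ when $x$ is replaced by $x'$. ∎

This decay survives both noise and the delay in (3).

**Proposition 3.3.** Let $0<a<c$. There is $\theta=\theta(a,\beta)\in(0,1)$ with the following property. Suppose that, for all $j\ge J$, vectors $x_j,v_j$ and numbers $\vartheta_j\in[1,2\kappa]$ satisfy

$$\|x_{j+1}-e^{-c\vartheta_jA}x_j\|\le\epsilon_j,\qquad\Big\|v_j-\int_0^1e^{-sc\vartheta_jA}x_j\,ds\Big\|\le\epsilon_j,\tag{8}$$

and that $\vartheta_{j+2}\ge(1-\theta)\rho(v_j)$ whenever $v_j\ne0$. Then, for every $\ell\ge J$,

$$e^{a\ell}\|x_\ell\|\le C\kappa^{3a+3}B,\qquad\text{where } B=\max\Big\{e^{aJ}\|x_J\|,\ \max_{J\le j<\ell}e^{aj}\epsilon_j\Big\}.$$

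*Proof.* Put $c'=c(1-\theta)^3/(1+\theta)^2$. Since $a<c$, we can choose $\theta$ so small that

$$a\log(c'/a)+\log(1-\theta)\ge0.\tag{9}$$

Let $M=\max(3c,e^a)\kappa^2/\theta$, and let $i$ be the last index in $[J,\ell]$ with $e^{ai}\|x_i\|\le MB$. The index $J$ qualifies, so $i$ exists. Since $\|x_{j+1}\|\le\|x_j\|+\epsilon_j$,

$$e^{aj}\|x_j\|\le e^{3a}(M+3)B\qquad\text{for } i\le j\le\min(i+3,\ell).\tag{10}$$

We may therefore assume that $\ell>i+3$. For $i<j\le\ell$ we have $\|x_j\|>MBe^{-aj}$, so $\rho_j=\rho(x_j)$ is defined. Fix $j$ with $i+3\le j<\ell$.

The function $\psi(\lambda)=\int_0^1e^{-sc\vartheta_{j-2}\lambda}ds$ is decreasing. It is at least $1/(3c\kappa)$ on $[0,1]$, because $(1-e^{-u})/u\ge1/(1+u)$. Hence

$$\epsilon_{j-2}\le\|x_{j-2}\|/M\le\theta\|\psi(A)x_{j-2}\|/\kappa .$$

So $v_{j-2}\neq0$, and parts 2 and 4 of Proposition 3.2 give $\vartheta_j\ge\frac{(1-\theta)^2}{1+\theta}\rho_{j-2}$.

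Also $\epsilon_j\le e^a\|x_{j+1}\|/M\le\theta\|x_{j+1}\|/\kappa$. Apply part 3 to $x'=e^{-c\vartheta_jA}x_j$, and compare $x'$ with $x_{j+1}$ by part 4. This gives

$$\log\frac{L(x_{j+1})}{L(x_j)}\le-\log(1-\theta)-c'\frac{\rho_{j-2}}{\rho_{j+1}}\le-a+a\log\frac{\rho_{j+1}}{\rho_{j-2}}.$$

The last step uses (9) and the inequality $u\ge a+a\log(u/a)$ for $u>0$.

Now sum over $j$. The logarithms on the right telescope to at most $3\log\kappa$, so

$$L(x_\ell)\le\kappa^{3a}e^{-a(\ell-i-3)}L(x_{i+3}).$$

The claim follows from (10) and $\kappa^{-1/4}\|x\|\le L(x)\le\|x\|$. ∎

### 3.2 Convergence using Momentum

We use the standard heavy-ball change of variables (Ghadimi et al., 2015):

$$u_k=w_k-w_{k-1},\qquad z_k=d_k+c\beta u_k=c(d_k-\beta d_{k-1}).$$

For $k\in I_j$, equation (2) becomes

$$z_{k+1}=z_k-c\vartheta_j\eta_kTP_k(w_k).\tag{11}$$

Set $y_k=Az_k$ and $x_j=y_{k_j}$. Define

$$\delta_j=\mu_j+|T_j-1|+\beta^{|I_{j-1}|-1}+\max_{k\in I_{j-1}\cup I_j}\eta_k,\qquad \omega_j=\nu_{j-1}+\nu_j+\delta_j(E_{j-1}+E_j).$$

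If $\mu_j\to0$, then $\delta_j\to0$.

**Proposition 3.4.** Suppose $\mu_j\to0$. For all large $j$, the inequalities (8) hold with $\epsilon_j=C\kappa^3\omega_j$, and

$$E_j\le\kappa\|x_j\|+C\kappa^4\omega_j.$$

The threshold on $j$ does not depend on the vectors $b_k$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* By Propositions 3.1, 3.3 and 3.4, for every sufficiently large $J$ and all $\ell\ge J$,

$$e^{a\ell}E_\ell\le Q\Big(e^{aJ}\|x_J\|+\max_{J\le j\le\ell}e^{aj}\omega_j\Big),\qquad Q=C\kappa^{3a+7}.$$

As $Q$ does not depend on $J$, we may also require $Q(1+e^a)\delta_j\le1/2$ for $j\ge J$. The finite numbers $F_\ell=\max_{j\le\ell}e^{aj}E_j$ then satisfy

$$F_\ell\le F_{J-1}+Qe^{aJ}\|x_J\|+Q(1+e^a)\max_{j\le\ell}e^{aj}\nu_j+\tfrac12F_\ell .$$

This proves (5) with $K=2(F_{J-1}+Qe^{aJ}\|x_J\|)$. The choice of $J$ does not involve the vectors $b_k$, so $K$ depends on them only for $k<k_J$.

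For $k\in I_j$, equation (11) gives

$$\sum_{i=k_j}^k\eta_i\xi_i=\frac{z_{k_j}-z_{k+1}}{c\vartheta_j}-\sum_{i=k_j}^k\eta_iA_id_i .$$

Here $\|z_{k_j}\|$ and $\|z_{k+1}\|$ are at most $2c\max(E_{j-1},E_j)$. Since $\vartheta_j\ge1$ and $T_j\le2$, we obtain (6). ∎

## 4 DISCUSSION ON STEP SIZE

### 4.1 The Same-batch Curvature Step

The function $L$ also governs the original rule. The error of (1) is controlled by a sum of norms of the noise, whereas the pooled rule depends only on the norms of sums. We read the gradient term of (1) as zero when $TP_k(w_k)=0$.

**Theorem 4.** Consider (1) with bounded returns and $\beta\in[0,1)$.

1. Put $\sigma_k=\|A_k-A\|+\|\xi_k\|$ and $\Sigma_j=\sum_{k\in I_j}\eta_k\sigma_k$. If $\Sigma_j\to0$, then for every $a\in(0,c)$,
$$E_j\le K\Big(e^{-aj}+\max_{i\le j}e^{-a(j-i)}\Sigma_i\Big).$$
2. Let $\eta_k=k^{-p}$ with $p\in(0,1]$, and take independent batches of deterministic sizes $2\le\tau_1\le\tau_2\le\cdots$. If $\tau_k\to\infty$, then $w_k\to w^*$ almost surely on every problem. Otherwise there is a problem with four states and two features on which $\mathbb P(w_k\to w^*)=0$ for all initial points.

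The proof is in Appendix C. Batches of size one are omitted because their ratio is identically one. With exact updates and $\eta_k=1/k$, part 1 gives error $O(k^{-a})$ for every $a<1/(1-\beta)$, whatever the features. This is an asymptotic form of the conditioning effect observed by Madhavan and Makwana.

### 4.2 Predetermined Step Sizes

**Theorem 5.** Fix $\beta\in[0,1)$ and a positive nonincreasing sequence $\alpha_k\to0$. Let

$$w_{k+1}=w_k-\alpha_kTP_k(w_k)+\beta(w_k-w_{k-1}),\qquad\bar w_k=\frac1k\sum_{i=1}^kw_i .$$

1. If $k\alpha_k$ is bounded, then for every $q>0$ there are a noise-free problem and initial points for which neither $w_k-w^*$ nor $\bar w_k-w^*$ is $O(k^{-q})$.
2. If $k\alpha_k$ is unbounded, there is a bounded data sequence with $k^{-1}\sum_{i\le k}A_i\to A$ and $\widehat w_k\to w^*$ on which neither $w_k$ nor $\bar w_k$ converges to $w^*$.

The proof is in Appendix D. In the setting of Theorem 2, Algorithm 1 has error $O(1/k)$ on the first example and converges to $w^*$ on the second.

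## 5 CONCLUSIONS AND DISCUSSION

A curvature ratio computed from the batch that it multiplies can prevent convergence to the scale invariant solution. Pooling the ratio over epochs restores convergence and gives the least-squares rate along individual data sequences, with a scalar step and constant momentum.

The guarantees are asymptotic. The constant $K$ contains the initial transient and may be large. We have not optimized the power of $\kappa$, and we do not claim the optimal covariance that averaging achieves on independent data. Policy improvement is outside the scope of the analysis.

# Appendices

## A ONE EPOCH WITH MOMENTUM

We prove Proposition 3.4. Take $j$ so large that $\vartheta_{j-1},\vartheta_j\le2\kappa$ and $2c\kappa\delta_j\le1$. By the proof of Proposition 3.1, this threshold does not involve the $b_k$.

**The velocity.** For $k\in I_{j-1}\cup I_j$ we have $\|\eta_k\xi_k\|\le2(\nu_{j-1}+\nu_j)$, and hence $\|\eta_kTP_k(w_k)\|\le2\omega_j$. Thus $\|u_{k+1}\|\le\beta\|u_k\|+4\kappa\omega_j$. Starting from $\|u_{k_{j-1}+1}\|\le2E_{j-1}$, we get

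$$\|u_k\|\le2\beta^{|I_{j-1}|-1}E_{j-1}+4c\kappa\omega_j\le C\kappa\omega_j\qquad(k_j\le k\le k_{j+1}).\tag{12}$$

Since $\|x_j\|\le E_j+c\|u_{k_j}\|$, it follows that $\delta_j\|x_j\|\le C\kappa\omega_j$.

**The accumulated perturbation.** By (11), $d_k=f_k+q_k$ on $I_j$, where

$$f_k=d_{k_j}-c\vartheta_j\sum_{i=k_j}^{k-1}\eta_iA_id_i,\qquad q_k=c\beta(u_{k_j}-u_k)-c\vartheta_j\sum_{i=k_j}^{k-1}\eta_i\xi_i .$$

The supremum and the total variation of $f_k$ on $I_j$ are at most $C\kappa E_j$. Summation by parts therefore bounds the partial sums of $\eta_k(A_k-A)f_k$ by $C\kappa\mu_jE_j\le C\kappa\omega_j$. Also $\|q_k\|\le C\kappa\omega_j$ by (12), so the partial sums of $\eta_k(A_k-A)q_k$ obey a bound of the same form.

Put

$$\zeta_k=TP_k(w_k)-y_k=(A_k-A)d_k+\xi_k-c\beta Au_k,\qquad Z_k=\sum_{i=k_j}^{k-1}\eta_i\zeta_i.$$

These estimates give $\|Z_k\|\le C\kappa\omega_j$ for $k_j\le k\le k_{j+1}$.

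**Comparison with the flow.** Let $G=c\vartheta_jA$. Then $\|G\|\le2c\kappa$, and $\|I-\eta_kG\|\le1$ on $I_j$. By (11), $\tilde y_k=y_k+GZ_k$ satisfies

$$\tilde y_{k+1}=(I-\eta_kG)\tilde y_k+\eta_kG^2Z_k .$$

The exact flow $\bar y_k=e^{-(t_k-t_{k_j})G}x_j$ starts at the same point and satisfies

$$\|\bar y_{k+1}-(I-\eta_kG)\bar y_k\|\le\eta_k^2\|G\|^2\|x_j\|\le C\kappa^3\eta_k\omega_j.$$

Subtracting the two recursions and summing gives

$$\|y_k-\bar y_k\|\le C\kappa^3\omega_j\qquad(k_j\le k\le k_{j+1}).\tag{13}$$

At $k=k_{j+1}$ this is the first inequality in (8).

For the second, write $v_j=\sum_{k\in I_j}\eta_ky_k+Z_{k_{j+1}}$ and use (13). The Riemann sum $\sum_{k\in I_j}\eta_k\bar y_k$ differs from $\int_0^1e^{-sG}x_j\,ds$ by at most $(2\|G\|+1)\delta_j\|x_j\|\le C\kappa^2\omega_j$.

Finally, $d_k=A^{-1}y_k-c\beta u_k$ and $\|\bar y_k\|\le\|x_j\|$. Together with (12) and (13), this gives the bound on $E_j$. ∎

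## B RATES OF CONVERGENCE

### B.1 Proof of Theorem 2

Here $\log k\le t_k\le1+\log k$, so $e^{j-1}\le k<e^{j+1}$ for $k\in I_j$. Summation by parts within each epoch gives

$$\nu_j\le2e^{1-j}\max_{i<k_{j+1}}\|S_i\|,\qquad \|S_k\|\le2\sum_{i=0}^je^{i+1}\nu_i\quad(k\in I_j).\tag{14}$$

The first estimate, applied to $A_i-A$ in place of $\xi_i$, shows that $\mu_j\to0$. Theorem 1 with $a=1$ now yields

$$k\|d_k\|\le K+C\kappa^{10}\max_{i<k_{j+1}}\|S_i\|\qquad(k\in I_j).$$

Fix $k\ge k_J$, with $J$ as in the proof of Theorem 1, and replace $b_i$ by $A_iw^*$ for all $i\ge k$. This changes neither $w_k$ nor $K$, and it makes $S_i=S_{k-1}$ for $i\ge k$. Hence (7) holds for such $k$. The finitely many smaller $k$ are absorbed into $K$.

By (4), $\|\widehat w_k-w^*\|$ lies between $\|S_k\|/k$ and $2\kappa\|S_k\|/k$ for large $k$. Part 2 then follows from (7). By (14), $S_k/k\to0$ is equivalent to $\nu_j\to0$, which proves part 1.

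For part 3, suppose $\|d_k\|=O(r_k)$. Then (6) and the two monotonicity assumptions give $\nu_i\le Ke^{q(j-i)}r_k$ for $i\le j$ and $k\in I_j$. Since $q<1$, (14) gives $\|S_k\|=O(kr_k)$. ∎

### B.2 Proof of Corollary 3

We first show that each entry of $\xi_k$ and of $A_k-A$ is the sum of a bounded martingale difference and a term with bounded partial sums. For independent batches this is immediate, after conditioning on the batch sizes.

Consider one trajectory $(s_k)$. Any function $f$ of $\pi$-mean zero can be written as $g-\mathcal Pg$. Then

$$f(s_k)=[g(s_{k+1})-\mathcal Pg(s_k)]+[g(s_k)-g(s_{k+1})]$$

has the required form. This covers $A_k-A$ and $\xi_k+\chi_k(\widetilde V_k-V_{s_k})$, where $\chi_k=\phi_{s_k}/\|\phi_{s_k}\|^2$.

The variables $Y_i=R_{s_is_{i+1}}+\gamma V_{s_{i+1}}-V_{s_i}$ are bounded martingale differences. Up to a summable truncation error, $\widetilde V_k-V_{s_k}=\sum_{i\ge k}\gamma^{i-k}Y_i$. Exchanging the sums gives

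$$\sum_{k\le\ell}\chi_k(\widetilde V_k-V_{s_k})=\sum_{i\le\ell}Y_i\sum_{k\le i}\gamma^{i-k}\chi_k+O(1),$$

which completes the decomposition.

**Upper bound.** Let $\varrho_j=\sqrt{\eta_{k_j}\log j}$ for $j\ge2$. Since $\sum_{k\in I_j}\eta_k^2\le2\eta_{k_j}$, the maximal Azuma inequality and the Borel–Cantelli lemma bound the martingale contributions to $\mu_j$ and $\nu_j$ by $O(\varrho_j)$ almost surely. The other contributions are $O(\eta_{k_j})$, by summation by parts.

We have $k_j\asymp j^{1/(1-p)}$ for $p<1$ and $k_j\asymp e^j$ for $p=1$. In both cases $\varrho_j\to0$, and (5) with $a=3/4$ gives $E_j=O(\varrho_j)$. These are the stated rates.

**Lower bound.** We use Kolmogorov's lower exponential inequality (Stout, 1974, Theorem 5.2.2). It provides absolute constants $x_0,\epsilon_0>0$ with the following property. A sum of independent centred variables, each bounded by $m$ and with total variance $s^2$, exceeds $xs$ with probability at least $e^{-x^2}$ whenever $x\ge x_0$ and $xm/s\le\epsilon_0$.

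Apply this to a nondegenerate coordinate of $\sum_{k\in I_j}\eta_k\xi_k$, with $x=\sqrt{\log j}$, $s^2\asymp\eta_{k_j}$ and $m=O(\eta_{k_j})$. The resulting events are independent and eventually have probability at least $1/j$. Hence $\limsup\nu_j/\varrho_j>0$ almost surely, and (6) finishes the proof. ∎

## C THE SAME-BATCH RULE

Write the gradient term of (1) as $\eta_kH_k(w_k)$. Thus $H_k(w)=\|g\|g/\|A_kg\|$ with $g=TP_k(w)$. Since $g$ lies in the range of $A_k$, the ratio is bounded for each fixed batch, and $H_k$ is continuous.

### C.1 Convergence

Let $\Psi(x)=\rho(x)x$ and $\Psi(0)=0$. Both $\Psi$ and $L$ are positively homogeneous of degree one and smooth away from zero, so they are Lipschitz. We claim that

$$\|H_k(w_k)-\Psi(Ad_k)\|\le K\sigma_k(1+\|d_k\|).\tag{15}$$

Put $g=A_kd_k+\xi_k$, so that $\|g-Ad_k\|\le\sigma_k(1+\|d_k\|)$. If $\sigma_k\le1/(2\kappa)$, then $\|H_k(w_k)-\Psi(g)\|\le2\kappa^2\sigma_k\|g\|$, and (15) follows.

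For larger $\sigma_k$ it suffices to show that $\|H_k(w)\|\le\|w\|+K$. Let $A_k^+$ be the pseudoinverse. From $\|g\|^2=\langle A_k^+g,A_kg\rangle$ we get

$$\|H_k(w)\|\le\|A_k^+g\|\le\|w\|+\|A_k^+b_k\|.$$

The vector $A_k^+b_k$ is the weighted least-squares solution of the batch, within the span of its features. A full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Only finitely many subsystem matrices occur, and the returns are bounded. So $\|A_k^+b_k\|\le K$, which proves (15).

Define $u_k,z_k,y_k$ as in Section 3.2, so that $y_{k+1}=y_k-c\eta_kAH_k(w_k)$. Part 1 of Proposition 3.2, Taylor's theorem on the unit sphere and homogeneity give

$$L(y-hA\Psi(y))\le(1-h+Kh^2)L(y)$$

for all small $h>0$ and all $y$. Write $L_k=L(y_k)$. The $\sigma_k$ are bounded and $Ad_k=y_k-c\beta Au_k$. Hence (15) yields, for large $k$,

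$$L_{k+1}\le(1-c\eta_k+K\eta_k^2)L_k+K\eta_k\big(\|u_k\|+\sigma_k(1+L_k)\big),$$

$$\|u_{k+1}\|\le\beta\|u_k\|+K\eta_k(L_k+\|u_k\|+\sigma_k).$$

Choose $a<a'<a''<c$, and then $\theta>0$ with $K\theta<c-a''$. For large $k$, the quantity $W_k=L_k+\theta\|u_k\|$ satisfies

$$W_{k+1}\le(1-a''\eta_k+K\eta_k\sigma_k)W_k+K\eta_k\sigma_k .$$

Since $T_j\to1$ and $\Sigma_j\to0$, for large $j$ this gives

$$W_{k_{j+1}}\le e^{-a'}W_{k_j}+K\Sigma_j,\qquad E_j\le K(W_{k_j}+\Sigma_j).$$

Iterating, and using $a'>a$, proves part 1 of Theorem 4.

For independent batches with $\tau_k\to\infty$, we have $\mathbb E\sigma_k=O(\tau_k^{-1/2})$, so $\mathbb E\Sigma_j\to0$. Hoeffding's inequality gives

$$\mathbb P(\Sigma_j>\mathbb E\Sigma_j+\epsilon)\le\exp(-\epsilon^2k_j^p/K)$$

with a deterministic $K$. This is summable because $k_j>j$. Thus $\Sigma_j\to0$ and $w_k\to w^*$ almost surely.

### C.2 Failure for bounded batches

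Suppose the batches are eventually i.i.d. and take finitely many values. Let $H$ be the map of a generic such batch. Because $\eta_k$ is nonincreasing, the strong law and summation by parts give

$$\frac1{t_{\ell+1}}\sum_{k\le\ell}\eta_kH_k(w^*)\to\mathbb EH(w^*)\quad\text{almost surely}.$$

On the event $w_k\to w^*$, continuity lets us replace $H_k(w^*)$ by $H_k(w_k)$ in this limit. The left side then equals $(z_1-z_{\ell+1})/(ct_{\ell+1})$, which tends to zero. So the event has probability zero whenever $\mathbb EH(w^*)\ne0$. This applies to the example in the introduction.

A bounded nondecreasing sequence of batch sizes is eventually equal to some $\tau\ge2$. Give each of the three states of that example probability $\epsilon$. Add a fourth state with feature $(1,0)$, value $0$ and probability $1-3\epsilon$. We still have $w^*=0$.

A batch containing only the fourth state has $H(0)=0$. If exactly one sample is state $1$, $2$ or $3$, the second coordinate of $H(0)$ is $0$, $-1$ or $\sqrt{2/(\tau^2+1)}$, respectively. The second coordinate of $\mathbb EH(0)$ is therefore

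$$\tau\epsilon\Big(\sqrt{\tfrac2{\tau^2+1}}-1\Big)+O(\epsilon^2),$$

which is nonzero for small $\epsilon$.

Both examples arise from Markov reward processes. Take $\mathcal P_{ss'}=\pi_{s'}$ and $R_{ss'}=V_s-\gamma V_{s'}$, so that every discounted return from $s$ equals $V_s$. This completes the proof of Theorem 4. ∎

## D LOWER BOUNDS FOR PREDETERMINED STEPS

We prove Theorem 5. Both examples have $w^*=0$. In this appendix $w_k,u_k,z_k$ denote first coordinates.

**Bounded $k\alpha_k$.** Take two states with features $(1,0),(0,1)$, zero values and probabilities $\lambda,1-\lambda$. Use exact updates and start from $w_0=w_1=1$.

Let $\beta'=(1+\beta)/2$, and choose $\bar g\in(0,1/2]$ with $\beta/(1-\bar g)\le\beta'$. Assume $\lambda\alpha_1\le(1-\beta')\bar g$. The relative decrements $g_k=1-w_{k+1}/w_k$ satisfy $g_0=0$ and

$$g_k=\lambda\alpha_k+\beta\frac{g_{k-1}}{1-g_{k-1}}.$$

By induction, $0\le g_k\le\lambda\alpha_k+\beta'g_{k-1}\le\bar g$. So $w_k$ is positive and nonincreasing, and

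$$\bar w_k\ge w_k\ge\exp\Big(-\frac{2\lambda}{1-\beta'}\sum_{i<k}\alpha_i\Big)\ge(ek)^{-\Gamma\lambda},\qquad\Gamma=\frac{2\sup_kk\alpha_k}{1-\beta'}.$$

Taking $\lambda<q/\Gamma$ proves part 1.

**Unbounded $k\alpha_k$.** Take three equally likely states with features $(1,0),(1,0),(0,1)$ and exact values $1,-1,0$. Use batches of size one. Choose integers $N_m$ with $N_{m+1}\ge4N_m$ and $N_m\alpha_{N_m}\to\infty$, and put $\ell_m=\lceil\sqrt{N_m/\alpha_{N_m}}\rceil$. Then $\ell_m/N_m\to0$ and $\ell_m\alpha_{N_m}\to\infty$.

Present the states in cycles. Each cycle consists of three runs of equal length, of states $1,2,3$ in this order. The run length is $\ell_m$ if the cycle starts in $[N_m/2,N_m]$, and is one otherwise. All three frequencies tend to $1/3$, so $k^{-1}\sum_{i\le k}A_i\to A$ and $\widehat w_k\to0$.

During a run of state $3$, $z_k$ is constant. During a run with value $Y=\pm1$,

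$$z_{k+1}=(1-c\alpha_k)z_k+c\alpha_k(Y+c\beta u_k).\tag{16}$$

In all cases $|u_{k+1}|\le\beta|u_k|+\alpha_k(|w_k|+1)$. Once $4c^2\alpha_k\le1$, every region $\{|z|\le R,\ c|u|\le R/2\}$ with $R\ge2$ is invariant. The iterates therefore stay in one such region, and $u_k\to0$.

Consider a cycle contained in $[N_m/2,N_m]$. After $i$ steps of its first or second run, (16) gives

$$|z-Y|\le(R+1)e^{-i\alpha_{N_m}}+o(1)\qquad(m\to\infty).$$

The means of $w_k$ over the three runs thus tend to $1,-1,-1$, uniformly over such cycles. The incomplete cycles occupy $o(N_m)$ steps, so the mean of $w_k$ over $(N_m/2,N_m]$ tends to $-1/3$. This rules out $\bar w_k\to0$, and hence also $w_k\to0$. ∎
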